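\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{enumerate,amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\bB}{\mathcal{B}}
\newcommand{\bC}{\mathcal{C}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bK}{\mathcal{K}}
\newcommand{\bP}{\mathcal{P}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\pp}{\ensuremath{\{\exists,\wedge\}\mbox{-}\mathrm{FO}}}
\newcommand{\pH}{\ensuremath{\{\exists,\forall,\wedge\}\mbox{-}\mathrm{FO}}}
\newcommand{\pos}{\ensuremath{\{\exists,\forall,\wedge,\vee\}\mbox{-}\mathrm{FO}}}

\begin{document}

\title{Containment of finite templates for QCSP and QCSP$_\lor$\\ by expanding quantifiers}
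\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bA$ and $\bB$ be finite structures over a finite relational signature. It is known that every positive equality-free sentence true in $\bA$ is true in $\bB$ exactly when there is a surjective hypermorphism from $\bA$ to $\bB$. For positive Horn sentences and structures with at least two elements, the condition is a surjective homomorphism from a power of $\bA$ to $\bB$. In each case one canonical sentence decides the matter. We give short proofs of both theorems from a single elementary lemma, which writes quantifiers out as conjunctions and disjunctions. No games, Skolem functions or transfer of strategies are needed. We add the exact worst-case exponent of the power, over all finite signatures, and a seven-element structure with three non-isomorphic Q-cores.
\end{abstract}

\section{Introduction}

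Three equality-free fragments of first-order logic appear in this note, each included in the next:
\begin{enumerate}
\item primitive positive logic (\pp);
\item positive Horn logic (\pH); and
\item positive equality-free logic (\pos).
\end{enumerate}
Evaluating their sentences on a fixed finite relational structure, the \emph{template}, gives the constraint satisfaction problem (CSP), its quantified version (QCSP) and the quantified version with disjunction (QCSP$_\lor$). Each fragment $\mathscr L$ yields two ways to compare templates $\bA$ and $\bB$:
\begin{itemize}
\item[] ($\mathscr L$-\textbf{containment}) every $\mathscr L$-sentence true in $\bA$ is true in $\bB$;
\item[] ($\mathscr L$-\textbf{equivalence}) containment holds in both directions.
\end{itemize}

For CSP, containment amounts to a homomorphism from $\bA$ to $\bB$~\cite{CM}. Madelaine and Martin~\cite[Theorems 2 and 3]{MM} give the counterparts for the two larger fragments, and these are the theorems we reprove. For QCSP$_\lor$, containment amounts to a surjective hypermorphism. For QCSP, on templates with at least two elements, it amounts to a surjective homomorphism from $\bA^r$ to $\bB$ with $r\le|A|^{|B|}$. This second result is due to Chen, Madelaine and Martin~\cite{CMM}, and has an ancestor in Keisler's work on infinite powers~\cite{Keisler}. Both theorems also say that containment can be tested on one canonical sentence.

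The main step is to show that the morphism preserves truth, a variant of the easy half of Lyndon's theorem~\cite{Lyndon}. The earlier proofs known to us carry quantifiers across the morphism. For QCSP$_\lor$, the proof in~\cite{MM} translates a winning strategy in the Hintikka game, first for conjunctions and then through a disjunctive normal form (see also~\cite[\S2.7]{MMmc}). Asimi, Barto and Butti~\cite[\S5]{ABB} translate the Skolem functions of a prenex sentence. The earlier treatment of $\bA=\bB$ in~\cite[Theorem 2.2]{MMtocl} is an induction on formulae over pairs of related assignments, with a case for each connective and quantifier. For QCSP, the proof in~\cite{CMM} has two preservation lemmas, one for surjective images and one, by a product strategy, for powers.

We remove the quantifiers before the morphism is used. A surjective hypermorphism is just a pair of lists of equal length, one covering $A$ and one covering $B$, such that atoms true of the first are true of the second. Writing out every quantifier over the positions of these lists turns a sentence into \emph{the same} monotone Boolean formula for both structures, and preservation follows in one line. Writing out only the universal quantifiers reduces the QCSP case to primitive positive formulae. One lemma, with a three-sentence proof, thus replaces the transfer arguments for both logics.

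Expansion over a finite domain is folklore. Its closest use that we know of is by Zhuk~\cite[\S4]{Zhuk}, who copies subformulae to bring a QCSP instance over one template into $\Pi_2$ form. Our contribution is to apply one expansion to two templates at once. The canonical sentences are those of~\cite{MMtocl,MM,CMM}, and we read morphisms off them in essentially the same way, only more briefly. No result from the literature is assumed in the proofs.

Section~\ref{sec:csp} sets up notation. Sections~\ref{sec:or} and~\ref{sec:qcsp} prove the two theorems. The end of Section~\ref{sec:qcsp} and Section~\ref{sec:cores} contain complements, on which the two proofs do not depend.

\section{The case of CSP}
\label{sec:csp}

Except where we say otherwise, structures are finite and non-empty and share a finite relational signature. Formulae never contain equality. We call a formula \emph{positive} if it is built from atoms with $\wedge,\vee,\exists,\forall$; an empty conjunction is true. A tuple \emph{lists} a set if its entries are exactly the elements of that set, with repetitions allowed. It \emph{enumerates} the set if it does so without repetition.

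For $\tp a\in A^n$, let $\phi_{\bA(\tp a)}(z_1,\dots,z_n)$ be the conjunction of all atoms in the variables $z_1,\dots,z_n$ that are true at $\tp a$ in $\bA$. For $\tp b\in B^n$, we write
\[
\tp a\to\tp b\qquad\text{for}\qquad \bB\models\phi_{\bA(\tp a)}(\tp b),
\]
that is, every atom true at $\tp a$ is true at $\tp b$. Two immediate facts underlie containment for CSP, and they are all that we take from that case.
\begin{itemize}
\item (\textbf{monotonicity}) If $\tp a\to\tp b$, then every quantifier-free positive formula true at $\tp a$ is true at $\tp b$.
\item (\textbf{canonical query}) If $\tp a$ enumerates $A$, then $\tp a\to\tp b$ says exactly that $a_i\mapsto b_i$ is a homomorphism from $\bA$ to $\bB$.
\end{itemize}

\section{The case of QCSP with disjunction}
\label{sec:or}

Let $\phi$ be a positive sentence, and let $z_1,\dots,z_n$, with $n\ge1$, be variables not occurring in it. To \emph{expand} a quantifier of $\phi$ is to make the replacement
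\[
\forall x\,\chi\ \leadsto\ \bigwedge_{j=1}^n\chi[z_j/x]
\qquad\text{or}\qquad
\exists x\,\chi\ \leadsto\ \bigvee_{j=1}^n\chi[z_j/x].
\]

\begin{lemma}[\textbf{expansion}]\label{lem:exp}
Let $\phi^*(z_1,\dots,z_n)$ result from expanding some of the quantifiers of a positive sentence $\phi$, innermost first. Let $\bC$ be a structure, finite or not, and let $\tp c\in C^n$.
\begin{enumerate}[(a)]
\item If $\tp c$ lists $C$, then $\bC\models\phi$ if and only if $\bC\models\phi^*(\tp c)$.
\item If only universal quantifiers were expanded, then $\bC\models\phi$ implies $\bC\models\phi^*(\tp c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $\tp z$ is read as $\tp c$, expanding a quantifier changes its range from $C$ to $\{c_1,\dots,c_n\}$. In (a) the range stays the same. In (b) each step replaces a subformula by one that it implies, and this preserves truth because $\wedge,\vee,\exists,\forall$ are monotone.
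\end{proof}

Part (b) is not needed until Section~\ref{sec:qcsp}. We state the next definition for relations; the set-valued maps of~\cite{MM} are recovered as $f(a)=\{b:(a,b)\in f\}$.

\begin{definition}
A relation $f\subseteq A\times B$ is a \emph{surjective hypermorphism} from $\bA$ to $\bB$ if it is
\begin{itemize}
\item (\textbf{total}) each element of $A$ occurs in a pair of $f$;
\item (\textbf{surjective}) each element of $B$ occurs in a pair of $f$; and
\item (\textbf{preserving}) for each $k$-ary symbol $R$ and all pairs $(a_1,b_1),\dots,(a_k,b_k)$ of $f$, if $R(a_1,\dots,a_k)$ holds in $\bA$ then $R(b_1,\dots,b_k)$ holds in $\bB$.
\end{itemize}
\end{definition}

For $f=\{(a_1,b_1),\dots,(a_n,b_n)\}$, repeated pairs being allowed, the three clauses say in turn that
\begin{equation}\label{eq:lists}
\tp a\text{ lists }A,\qquad \tp b\text{ lists }B,\qquad \tp a\to\tp b.
\end{equation}
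So a surjective hypermorphism exists if and only if some pair of tuples satisfies~\eqref{eq:lists}.

\begin{example}
Let $\bA$ be the undirected edge $1-2$ and $\bB$ the undirected path $1-2-3$. The tuples $\tp a=(1,2,1)$ and $\tp b=(1,2,3)$ satisfy~\eqref{eq:lists}. On both graphs, $\forall x\exists y\,E(x,y)$ becomes $\bigwedge_{i\le3}\bigvee_{j\le3}E(z_i,z_j)$, to be evaluated at $\tp a$ and at $\tp b$ respectively.
\end{example}

\begin{definition}[\textbf{Canonical \pos\ sentence}~\cite{MM}]
For an enumeration $\tp e$ of $A$ and $m\ge1$, put
\[
\theta_{\bA,m}:=\exists v_1\dots v_{|A|}\Bigl(\phi_{\bA(\tp e)}(\tp v)\wedge\forall w_1\dots w_m\bigvee_{\tp t\in A^m}\phi_{\bA(\tp e,\tp t)}(\tp v,\tp w)\Bigr).
\]
\end{definition}

\begin{theorem}[\textbf{Containment for \pos}]\label{thm:or}
For finite structures $\bA$ and $\bB$ over a finite relational signature, these conditions are equivalent.
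\begin{enumerate}[(i)]
\item Every sentence of \pos\ true in $\bA$ is true in $\bB$.
\item There is a surjective hypermorphism from $\bA$ to $\bB$.
\item $\bB\models\theta_{\bA,|B|}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i). Take tuples $\tp a,\tp b$ of length $n$ as in~\eqref{eq:lists}, and expand every quantifier of a given sentence $\phi$ over $z_1,\dots,z_n$. The result $\phi^*$ is positive and quantifier-free, so Lemma~\ref{lem:exp}(a) and monotonicity give
\[
\bA\models\phi\iff\bA\models\phi^*(\tp a)\implies\bB\models\phi^*(\tp b)\iff\bB\models\phi.
\]

(i)$\Rightarrow$(iii). The sentence $\theta_{\bA,|B|}$ holds in $\bA$: take $\tp v=\tp e$, and for $\tp w=\tp t$ use the disjunct indexed by $\tp t$.

(iii)$\Rightarrow$(ii). Let $\tp c$ witness $\tp v$ in $\bB$, and give $\tp w$ an enumeration $\tp d$ of $B$. Some disjunct holds, which means that $(\tp e,\tp t)\to(\tp c,\tp d)$ for some $\tp t$. The left tuple lists $A$ and the right one lists $B$, so they satisfy~\eqref{eq:lists}.
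\end{proof}

\section{The case of QCSP}
\label{sec:qcsp}

For a finite non-empty set $I$, the \emph{power} $\bA^I$ consists of the functions from $I$ to $A$. An atom holds in it when it holds in $\bA$ in every coordinate $i\in I$. We write $\bA^r$ when $|I|=r$. As in~\cite{MM}, a structure is \emph{non-trivial} if it has at least two elements.

Let $\bA$ be non-trivial and $m\ge1$, and put $\bP:=\bA^I$ with $I=A^m$. The \emph{projections} $p_j\colon\tp t\mapsto t_j$, for $1\le j\le m$, are distinct elements of $\bP$. Extend $\tp p=(p_1,\dots,p_m)$ to an enumeration $(\tp p,\tp q)$ of $P$.

\begin{definition}[\textbf{Canonical \pH\ sentence}~\cite{CMM,MM}]
\[
\psi_{\bA,m}:=\forall w_1\dots w_m\,\exists\tp v\ \phi_{\bP(\tp p,\tp q)}(\tp w,\tp v).
\]
\end{definition}

This is the sentence of~\cite{MM} in its form without equalities. By the canonical query fact, it holds in a structure $\bC$ exactly when, for every $\tp c\in C^m$, some homomorphism from $\bP$ to $\bC$ sends $\tp p$ to $\tp c$.

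\begin{theorem}[\textbf{Containment for \pH}]\label{thm:qcsp}
For non-trivial finite structures $\bA$ and $\bB$ over a finite relational signature, these conditions are equivalent.
\begin{enumerate}[(i)]
\item Every sentence of \pH\ true in $\bA$ is true in $\bB$.
\item There is a surjective homomorphism from $\bA^r$ to $\bB$ for some $r$ with $1\le r\le|A|^{|B|}$.
\item $\bB\models\psi_{\bA,|B|}$.
\end{enumerate}
The bound on $r$ may also be omitted from (ii).
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i), for any $r\ge1$. Let $h$ be the homomorphism, and choose a tuple $\tp x$ of $n$ elements of $\bA^r$ such that $h(\tp x)$ lists $B$. Suppose $\bA\models\phi$, and expand just the universal quantifiers of $\phi$ over $z_1,\dots,z_n$. The result uses only $\wedge$ and $\exists$, so it can be written $\exists\tp y\,\mu(\tp z,\tp y)$ with $\mu$ a conjunction of atoms. By Lemma~\ref{lem:exp}(b), it holds in $\bA$ at every value of $\tp z$, and in particular at each of the $r$ coordinates of $\tp x$. The witnesses in these coordinates form a tuple $\tp u$ with $\bA^r\models\mu(\tp x,\tp u)$. Hence $\bB\models\mu(h(\tp x),h(\tp u))$, and $\bB\models\phi$ by Lemma~\ref{lem:exp}(a).

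(i)$\Rightarrow$(iii). The sentence $\psi_{\bA,|B|}$ holds in $\bA$: for each $\tp t\in A^{|B|}$, evaluation at $\tp t$ is a homomorphism from $\bP$ to $\bA$ that sends $\tp p$ to $\tp t$.

(iii)$\Rightarrow$(ii). Some homomorphism from $\bP=\bA^{|A|^{|B|}}$ to $\bB$ sends $\tp p$ to an enumeration of $B$, and so is surjective.
\end{proof}

This completes the two proofs. In~\cite[Theorems 3.4 and 3.7]{CMM}, the collapse of containment to $\Pi_2$ sentences is deduced from the characterisation by powers, for finite or $\omega$-categorical $\bA$. Expansion gives it directly, for every $\bA$.

\begin{corollary}[\textbf{$\Pi_2$ collapse}]
Let $\bB$ be finite and $\bA$ of any cardinality. If $\bB$ satisfies all sentences of \pH\ with prefix $\forall^{|B|}\exists^\star$ that hold in $\bA$, then it satisfies all sentences of \pH\ that hold in $\bA$.
\end{corollary}
\begin{proof}
Let $\bA\models\phi$, and expand the universal quantifiers with $n=|B|$ to obtain $\exists\tp y\,\mu(\tp z,\tp y)$ as above. By Lemma~\ref{lem:exp}(b), the sentence $\forall\tp z\exists\tp y\,\mu$ holds in $\bA$, and therefore in $\bB$. Now apply Lemma~\ref{lem:exp}(a).
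\end{proof}

It is shown in~\cite[Proposition 1]{MM} and in~\cite{CMM} that the exponent may have to be as large as $|A|$. The worst case can be determined exactly; the lower bound below for $m=2$ is already in~\cite{CMM}.

\begin{proposition}[exact exponent]
In Theorem~\ref{thm:qcsp}(ii) one may take $r=|A|^{|B|-1}$. For all $n,m\ge2$ there are structures with $|A|=n$ and $|B|=m$, over a finite signature depending on $n$ and $m$, for which this is the least exponent that works.
\end{proposition}
\begin{proof}
Let $h\colon\bP\to\bB$ send $\tp p$ to an enumeration of $B$, and let $c\in P$ be a constant function. Then $h(c)=h(p_k)$ for some $k$. The functions that ignore their $k$th argument induce a copy of $\bA^{|A|^{|B|-1}}$ in $\bP$. This copy contains $c$ and every $p_j$ with $j\ne k$, so $h$ maps it onto $\bB$.

For the lower bound, put $l=m-1$ and $B=\{0,\dots,l\}$, and let $A$ have $n$ elements. For each $\tp t\in A^l$ take an $l$-ary symbol $R_{\tp t}$, interpreted as $A^l\setminus\{\tp t\}$ in $\bA$ and as $B^l\setminus\{(1,\dots,l)\}$ in $\bB$. Given a surjective homomorphism from $\bA^r$ to $\bB$, choose preimages $x_1,\dots,x_l$ of $1,\dots,l$. This tuple lies in no $R_{\tp t}$, so every $\tp t$ is one of its $r$ coordinates, and $r\ge n^l$. Conversely, index the coordinates by $A^l$, and send the $j$th projection to $j$ and all other functions to $0$. This map is surjective. It is a homomorphism because the only tuple sent to $(1,\dots,l)$ is that of the projections, which lies in no $R_{\tp t}$.
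\end{proof}

\section{Q-cores}
\label{sec:cores}

A \emph{Q-core} of $\bA$ is a minimal substructure, not necessarily induced, that is \pH-equivalent to $\bA$~\cite{MM}. We record two short uses of Theorem~\ref{thm:qcsp}.

\subsection{The Boolean case}

The following is~\cite[Theorem 4]{MM}, where it is proved by a three-way case analysis of positive Horn types.

\begin{theorem}
Two-element structures $\bA$ and $\bB$ over a relational signature, finite or not, are isomorphic if they are \pH-equivalent.
\end{theorem}
\begin{proof}
If neither bijection from $A$ to $B$ is an isomorphism, at most two symbols witness this. So we may assume that the signature is finite. By Theorem~\ref{thm:qcsp} there is a surjective homomorphism $h\colon\bA^r\to\bB$, and likewise with the roles exchanged. Restricting to the diagonals gives homomorphisms $g\colon\bA\to\bB$ and $g'\colon\bB\to\bA$.

We claim that some homomorphism from $\bA$ to $\bB$ is bijective. If $g$ is not, then $g'\circ g$ is a constant endomorphism of $\bA$, with value $e$, say. Choose $x\in A^r$ with $h(x)\ne h(e,\dots,e)$. Send $e$ to $(e,\dots,e)$ and the other element of $A$ to $x$. In each coordinate this map is the identity or the constant $e$, so it is a homomorphism from $\bA$ to $\bA^r$. Composing it with $h$ proves the claim.

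By symmetry there are bijective homomorphisms in both directions. Corresponding relations therefore have the same size, and these homomorphisms are isomorphisms.
\end{proof}

\subsection{Non-uniqueness}

Whether the Q-core is unique up to isomorphism is left open in~\cite{MM}. With two binary relations it need not be.

\begin{proposition}
There is a seven-element structure with two binary relations that has three pairwise non-isomorphic Q-cores, each with five elements.
\end{proposition}
\begin{proof}
For non-zero $u=(i,j)\in\mathbb Z_2^2$, let $\bC_u$ have domain $\mathbb Z_2$ and relations $E=\{(x,x+i):x\in\mathbb Z_2\}$ and $F=\{(x,x+j):x\in\mathbb Z_2\}$. Let $\bK$ be a single point with both loops. Form the disjoint unions
\[
\bA=\bK+\bC_{01}+\bC_{10}+\bC_{11}
\qquad\text{and}\qquad
\bB_{uv}=\bK+\bC_u+\bC_v\quad(u\ne v).
\]
The three structures $\bB_{uv}$ are pairwise non-isomorphic, since the $\bC_u$ are. Collapsing $\bC_{u+v}$ to $\bK$ maps $\bA$ onto $\bB_{uv}$. In the other direction, $\bB_{uv}^2$ maps onto $\bA$: project $\bC_u\times\bK$ and $\bC_v\times\bK$, map $\bC_u\times\bC_v$ onto $\bC_{u+v}$ by addition, and send the rest to $\bK$. By Theorem~\ref{thm:qcsp}, each $\bB_{uv}$ is equivalent to $\bA$.

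Any equivalent substructure $\bD$ of $\bA$ satisfies $\forall x\exists y\exists z\,(E(x,y)\wedge F(x,z))$, so it is a union of whole summands. It includes $\bK$, because it satisfies $\exists x\,(E(x,x)\wedge F(x,x))$. If it included at most one $\bC_u$, it would satisfy one of
\[
\forall x\,E(x,x),\qquad\forall x\,F(x,x),\qquad\forall x\exists y\,(E(x,y)\wedge F(x,y)),
\]
all of which fail in $\bA$. Thus $\bD$ includes some $\bB_{uv}$, and these three are the Q-cores.
\end{proof}

\section{Conclusion}

Both containment theorems follow once quantifiers are written out over a list that covers the target template. With disjunction available, all quantifiers disappear and only monotonicity is left. Without it, the universal quantifiers disappear and what is left is a primitive positive formula. The method needs the target to be finite, and some such restriction is unavoidable: the $\Pi_2$ collapse can fail for finite $\bA$ and $\omega$-categorical $\bB$~\cite[Proposition 3.9]{CMM}. We have not determined the worst-case exponent over a fixed signature.

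\end{document}
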